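\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Hmax}{\widehat H_{\max}^{\eps}}
\newcommand{\Imax}{I_{\max}^{\eps}}
\newcommand{\IH}{I_H^{\eps}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A short proof of centralised multi link measurement
compression with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

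\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the one shot achievability theorem of
Chakraborty, Padakandla and Sen for centralised multi link measurement
compression with quantum side information, in finite dimensions and with
feedback. Each outcome is hashed to a coin value and a message, and
Uhlmann's theorem turns the coin values into public coins. No covering or
convex split lemma is used, and the two hashing estimates we need are
proved from scratch. With smoothing parameter $\eps$ and an additive
$O(\log\eps^{-1})$ in every rate inequality, their whole region is
achieved with error at most $75\sqrt\eps$. Their printed statement
suppresses the loss of a power of $\eps$ and the additive terms in the sum
rates, although their proof incurs both. Two examples show that neither
can be dropped and that the order $\sqrt\eps$ is optimal.
\end{abstract}

\section{Introduction}

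The outcome of a quantum measurement mixes information about the measured
system with randomness unrelated to it. If Alice wants Bob to hold the
outcome, only the first part should cost communication, since the second
can come from a public coin. Winter \cite{Winter} formalised this as
\emph{measurement compression} and found the optimal trade-off between
communication and coins in the asymptotic iid setting. Wilde, Hayden,
Buscemi and Hsieh \cite{WHBH} did the same when Bob holds quantum side
information. Anshu, Jain and Warsi \cite{AJW} gave a one shot protocol
with side information, which borrows extra shared randomness and returns
it at the end.

Chakraborty, Padakandla and Sen \cite{CPS} removed the borrowed randomness
and treated a more general problem, in which two outcomes travel over two
links and either link may fail. Their proof has four components:
\begin{enumerate}
\item a multipartite covering lemma with a change of measure, derived from
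a smoothed convex split lemma and a comparison of three smooth max
informations;
\item an operator inequality which, after several rounds of discarding bad
indices, converts approximate covering into valid measurements;
\item a compression protocol with side information, analysed by a
noncommutative union bound and gentle measurement;
\item a composition argument which transfers the hypothesis testing
information from the given state to the state produced by the codebook.
\end{enumerate}
Multipartite covering has since been strengthened \cite{CGB,Sen}. Bernard
and Padakandla \cite{BP} combine the covering theorem of \cite{Sen} with
likelihood instruments and two families of proxy states to treat a more
general multiple description problem. They report that their bound
subsumes that of \cite{CPS} up to the choice of one shot quantities. That
route still rests on multipartite covering. Here we replace all four
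components by one elementary lemma about a single outcome, followed by
Uhlmann's theorem.

The problem is as follows. Alice, Bob and a reference hold the registers
$A$, $B$ and $R$ of a pure state $\rho^{ABR}$. All spaces and alphabets are
finite. An \emph{instrument} $\{\Lambda_{x,y}\}$ is a family of completely
positive maps on $A$ with trace preserving sum. A POVM is treated as any
instrument that implements it. The target state is
\[
\omega^{XYABR}=\sum_{x,y}\proj{x,y}\otimes\Lambda_{x,y}(\rho).
\]
The $X$ link consists of $C_X$ uniform public coin bits and a noiseless
channel carrying $R_X$ bits from Alice to Bob. The $Y$ link is similar,
with an independent coin. Alice reads both coins, acts on $A$, records
outcomes in $X$ and $Y$, and sends a message on each link, without knowing
which links are ON. A link that is OFF delivers nothing. Bob has one fixed
decoder for each link, and runs it if that link's message arrives.

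The protocol has \emph{error at most $\delta$} if, whichever links are ON,
the final state of $XYABR$ and Bob's outputs is within $\delta$ in trace
norm of $\omega$ with a correct copy of the outcome appended for each ON
link. Alice keeps the outcomes, so this is the feedback case. Discarding
her records gives the three requirements in \cite[Section 4]{CPS}, with
$\Lambda_x=\sum_y\Lambda_{x,y}$ and $\Lambda_y=\sum_x\Lambda_{x,y}$ as sums
of maps.

The rate region is described by rate splitting \cite{GRUW,CPS}. Order the
alphabet of $X$ and let $p$ be the distribution of $X$. For each
$\theta\in[0,1]$, the split provides independent random variables
$U\sim p_U^\theta$ and $V\sim p_V^\theta$ with $\max\{U,V\}\sim p$. We need
nothing else about it. Writing $x=\max\{u,v\}$ and omitting terms with
$p(x)=0$, the control state of \cite{CPS} is
\begin{equation}\label{eq:control}
\sum_{u,y,v}\frac{p_U^\theta(u)\,p_V^\theta(v)}{p(x)}\,
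\proj{u,y,v}^{UYV}\otimes\Lambda_{x,y}(\rho).
\end{equation}
The entropic quantities below are those of \cite{CPS} and are recalled in
Section~\ref{sec:prelim}.

\begin{theorem}[Centralised multi link measurement compression]
\label{thm:main}
Let $0<\eps<1$ and $\theta\in[0,1]$. Suppose that nonnegative integers
$R_U,R_Y,R_V,C_U,C_Y,C_V$ satisfy, for the state \eqref{eq:control},
\begin{align*}
R_U&\ge \Imax(U:RB)-\IH(U:B)+3\log\eps^{-1},\\
R_Y&\ge \Imax(Y:RBU)-\IH(Y:B)+3\log\eps^{-1},\\
R_V&\ge \Imax(V:RBUY)-\IH(V:B)+3\log\eps^{-1},\\
C_Z+R_Z&\ge \Hmax(Z)-\IH(Z:B)+\log\eps^{-1}
\qquad\text{for } Z\in\{U,Y,V\}.
\end{align*}
Then there is a protocol with rates $R_X=R_U+R_V$, $C_X=C_U+C_V$, $R_Y$,
$C_Y$ and error at most $75\sqrt\eps$. The same holds with $Y$ split in
place of $X$. Hence the union of all these regions is achievable with this
error.
\end{theorem}

\begin{remark}\label{rem:reading}
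This is the main theorem of \cite{CPS} with its dependence on $\eps$
written out. The statement printed there uses one symbol for both
smoothing and error, and has no additive term in the sum rates. The proof
there loses powers of $\eps$, with error terms such as $\eps^{1/4}$ and
$\eps^{1/8}$. It also has an additive $O(\log\eps^{-1})$ in the sum rate
\cite[Section 4.2]{CPS}, which is then suppressed. Appendix~\ref{app}
shows that the literal reading is false on both counts.

The right hand sides above are nonincreasing in the smoothing parameter,
so versions with several smoothing parameters follow by using the largest.
Real rates can be rounded down at a cost of two bits per inequality.
\end{remark}

The two corollaries drawn in \cite{CPS} also follow. Both are evaluated on
$\omega$.

\begin{corollary}\label{cor:iid}
In the asymptotic iid setting, nonnegative rates per copy are achievable
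with vanishing error if
\begin{align*}
R_X&>I(X:RB)-I(X:B), & R_X+C_X&>H(X)-I(X:B),\\
R_Y&>I(Y:RB)-I(Y:B), & R_Y+C_Y&>H(Y)-I(Y:B),
\end{align*}
and $R_X+R_Y>I(XY:RB)+I(X:Y)-I(X:B)-I(Y:B)$.
\end{corollary}

\begin{corollary}\label{cor:ptp}
Let $0<\eps<1$. On a single link, error $25\sqrt\eps$ is achievable with
any nonnegative integers $R_X,C_X$ such that
\begin{align*}
R_X&\ge\Imax(X:RB)-\IH(X:B)+3\log\eps^{-1},\\
R_X+C_X&\ge\Hmax(X)-\IH(X:B)+\log\eps^{-1}.
\end{align*}
\end{corollary}

\subsection{Measurement Compression with Quantum Side Information}
\label{sec:labels}

Imagine that Alice performs the true measurement and computes a label
$(K,M)$ from its outcome $Z$. Suppose that $K$ is almost uniform and
almost independent of $BR$. Then Uhlmann's theorem lets her reverse the
order: she is handed a uniform $K$, and acts on $A$ to produce everything
else. So $K$ can be the public coin, and only $M$ is sent. It remains to
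choose labels from which Bob can recover $Z$.

Let $\omega^{ZE}=\sum_zp(z)\proj z\otimes\omega_z^E$, where $z$ ranges over
symbols of positive probability, and let $B$ be a subsystem of $E$. Put
\[
a=\Imax(Z:E),\qquad b=\IH(Z:B),\qquad h=\Hmax(Z),\qquad
n_z=\lceil 2^hp(z)\rceil .
\]
A random table $f$ gives each pair $(z,j)$, $1\le j\le n_z$, an independent
uniform label in $\{0,1\}^c\times\{0,1\}^r$. To label $Z$, draw $J$
uniformly from $\{1,\dots,n_Z\}$ and set $(K,M)=f(Z,J)$. We write $\pi$ for
a uniform classical state and $\norm{W}_\tau=\sqrt{\Tr[W^\dagger W\tau]}$.

\begin{lemma}[Hashing Lemma]\label{lem:hash}
Let $0<\eps<1$, let $r\ge a-b+3\log\eps^{-1}$ be a nonnegative integer, and
let $c$ be the least nonnegative integer with $c+r\ge h-b+\log\eps^{-1}$.
\begin{enumerate}
\item[(a)] $\E_f\norm{\omega^{KE}-\pi^K\otimes\omega^E}_1\le10\eps$.
\item[(b)] For each table $f$ and label $\ell$ there are operators
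$D_{z|\ell}$ on $B$ with $\sum_zD_{z|\ell}^\dagger D_{z|\ell}\le I$, such
that
\[
\E_{f,Z,J}\,\norm{I-D_{Z|f(Z,J)}}_{\omega_Z}^2\le20\eps .
\]
\end{enumerate}
\end{lemma}

Part (b) says that the Kraus operator for the right answer acts almost as
the identity. It thus controls both the decoding error and the disturbance.

Most of the ideas here have earlier sources. Binning a source and then
treating a bin index as shared randomness is the method of Yassaee, Aref
and Gohari \cite{YAG}; see also Renes and Renner \cite{RR11}. The closest
quantum precursor is the work of Berta, Renes and Wilde \cite{BRW}, who
combine an extractor with Uhlmann's theorem for one link without side
information. They sort outcomes into probability classes, at a cost doubly
logarithmic in the alphabet size. We use instead the familiar device of
splitting symbols into copies of comparable probability. This device
appears in \cite{AJW}, as does Uhlmann's theorem conditioned on a classical
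register. Part (a) is the second moment calculation of privacy
amplification \cite{Renner}, and the collision count in part (b) is the
usual one \cite{RR12,CPS}. Our bound for the decoder has the shape of the
Hayashi--Nagaoka inequality \cite{HN}, but comes from Kraus operators for
which we know no earlier source.

\subsection{Centralised Measurement Compression}

In \cite{CPS}, independently drawn codebooks must reproduce correlated
outcomes, and this is what calls for multipartite covering. Labels avoid
the issue, because they are attached to outcomes that already have the
correct joint distribution. We only need the coin values to be almost
jointly uniform and independent of $BR$. This follows from part (a) and the
triangle inequality if, in the successive manner of \cite{CPS}, each
outcome counts the earlier ones as part of $E$. By part (b), each decoder
leaves $B$ almost unchanged, so Bob may run any subset of the decoders.

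\subsection{Organisation}

Section~\ref{sec:prelim} contains definitions and textbook facts.
Section~\ref{sec:tools} proves Lemma~\ref{lem:hash}, and
Section~\ref{sec:main} deduces Theorem~\ref{thm:main} and
Corollary~\ref{cor:ptp}. Section~\ref{sec:iid} treats the iid limit.
Appendix~\ref{app} supports Remark~\ref{rem:reading} and is not used in
the proof.

\section{Preliminaries: Relevant Quantities}\label{sec:prelim}

\subsection{Notation and Some Basics}

Logarithms are to base two, and inverses are taken on supports. The
fidelity is $F(\alpha,\beta)=\norm{\sqrt\alpha\sqrt\beta}_1$. Channels do
not increase trace distance or decrease fidelity. The Cauchy--Schwarz
inequality gives $\norm{PQ}_1\le\norm P_2\norm Q_2$. Since
$\norm W_\tau=\norm{W\sqrt\tau}_2$, this quantity is a seminorm in $W$, and
it does not increase when $W$ is multiplied on the left by a contraction.

\begin{fact}[Fuchs--van de Graaf; see \cite{Watrous,TCR}]\label{fact:fvdg}
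For states $\alpha,\beta$,
\[
1-F(\alpha,\beta)\le\tfrac12\norm{\alpha-\beta}_1
\le\sqrt{1-F(\alpha,\beta)^2}.
\]
The second inequality also holds when $\beta$ is subnormalised.
\end{fact}

\begin{fact}[Uhlmann; see \cite{Watrous}]\label{fact:uhlmann}
For a pure state $\rho^{AE}$ and any state $\Omega^{WE}$, there is a
channel $\mathcal E$ from $A$ to $W$ with
$F(\mathcal E(\rho),\Omega)\ge F(\rho^E,\Omega^E)$.
\end{fact}

This form follows by purifying $\Omega$, applying Uhlmann's isometry to
$A$, and discarding the purifying register. We also use that
\begin{equation}\label{eq:PQP}
0\le P\le Q\quad\Longrightarrow\quad PQ^{-1}P\le P.
\end{equation}
Indeed, $W=Q^{-1/2}P^{1/2}$ has $WW^\dagger\le I$, and so
$P^{1/2}Q^{-1}P^{1/2}=W^\dagger W\le I$.

\subsection{One Shot Entropic Quantities}

\begin{definition}[Smoothed Norm Max Entropy]
List the positive probabilities of $Z$ as $p_1\le p_2\le\cdots$, and take
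the largest $k\ge0$ with $p_1+\dots+p_k\le\eps$. Then
$\Hmax(Z)=\log(1/p_{k+1})$. In particular, the symbols with
$p(z)<2^{-\Hmax(Z)}$ have total probability at most $\eps$.
\end{definition}

\begin{definition}[Hypothesis Testing Mutual Information]
$2^{-\IH(Z:B)}$ is the minimum of $\Tr[\Pi(\omega^Z\otimes\omega^B)]$ over
all $0\le\Pi\le I$ with $\Tr[\Pi\omega^{ZB}]\ge1-\eps$.
\end{definition}

\begin{definition}[Smooth Max Information]
$\Imax(Z:E)$ is the least $a$ for which some subnormalised state
$\mu^{ZE}$ satisfies $\sqrt{1-F(\omega^{ZE},\mu)^2}\le\eps$ and
$\mu\le2^a\mu^Z\otimes\mu^E$. The minimum exists by compactness.
\end{definition}

\section{Technical Tools}\label{sec:tools}

\subsection{A Gentle Decoder}

\begin{lemma}\label{lem:decoder}
Let $0\le T_z\le I$ for $z$ in a finite list. Put $S=\sum_zT_z$ and
$D_z=2T_z(I+S)^{-1}$. Then $\sum_zD_z^\dagger D_z\le I$, and for every
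state $\tau$ and every $z$ in the list,
\[
\norm{I-D_z}_\tau^2\le
5\Big(\Tr[(I-T_z)\tau]+\sum_{z'\ne z}\Tr[T_{z'}\tau]\Big).
\]
\end{lemma}

\begin{proof}
Since $T_z^2\le T_z$, we have
$\sum_zD_z^\dagger D_z\le4S(I+S)^{-2}\le I$. Write $Q=I+S$, $P=I-T_z$ and
$N=S-T_z$. Then $Q-2I=N-P$, so
\[
I-D_z=P+T_zQ^{-1}(N-P),
\qquad\text{and hence}\qquad
\norm{I-D_z}_\tau\le2\norm P_\tau+\norm{Q^{-1}N}_\tau .
\]
Now $P^2\le P$, and $NQ^{-2}N\le NQ^{-1}N\le N$ by $Q\ge I$ and
\eqref{eq:PQP}. The claim follows from $(2s+t)^2\le5(s^2+t^2)$.
\end{proof}

\subsection{Proof of the Hashing Lemma}

We use the notation of Section~\ref{sec:labels}.

\begin{proof}[Proof of Lemma~\ref{lem:hash}(a)]
If $c=0$ there is nothing to prove. Otherwise the minimality of $c$ gives
$c-1+r<h-b+\log\eps^{-1}$. With the bound on $r$, this yields
$2^{c+a-h}\le2\eps^2$.

Let $\mu$ attain $\Imax(Z:E)$ and put $\sigma=\mu^E$. Write
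$\bra z\mu\ket z=q(z)\tau_z$, where $q(z)=\bra z\mu^Z\ket z$ and
$\tau_z=0$ if $q(z)=0$. Then $\Tr\tau_z\le1$ and $\tau_z\le2^a\sigma$. By
Fact~\ref{fact:fvdg}, $\norm{\omega^{ZE}-\mu}_1\le2\eps$, and so
\begin{equation}\label{eq:smooth}
\sum_zp(z)\norm{\omega_z-\tau_z}_1
\le\sum_z\norm{p(z)\omega_z-q(z)\tau_z}_1+\sum_z|p(z)-q(z)|\le4\eps .
\end{equation}

Let $\xi_k(z,j)$ be the indicator that $f(z,j)$ has first component $k$,
minus $2^{-c}$. Put
\[
G_k=\sum_{z,j}\xi_k(z,j)\,\frac{p(z)}{n_z}\,\tau_z .
\]
The $k$-th block of $\omega^{KE}-\pi^K\otimes\omega^E$ is the same sum with
$\omega_z$ in place of $\tau_z$. Since $\sum_k|\xi_k(z,j)|\le2$,
\eqref{eq:smooth} gives
\[
\norm{\omega^{KE}-\pi^K\otimes\omega^E}_1\le8\eps+\sum_k\norm{G_k}_1 .
\]
For fixed $k$, the $\xi_k(z,j)$ are independent, with mean zero and
variance at most $2^{-c}$. Apply Cauchy--Schwarz to
$G_k=\sigma^{1/2}\cdot\sigma^{-1/2}G_k$, with $\Tr\sigma\le1$, to get
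\[
\E_f\norm{G_k}_1^2\le\E_f\Tr[G_k\sigma^{-1}G_k]
\le2^{-c}\sum_z\frac{p(z)^2}{n_z}\Tr[\tau_z\sigma^{-1}\tau_z]
\le2^{a-h-c}.
\]
The last step uses $p(z)/n_z\le2^{-h}$ and
$\tau_z\sigma^{-1}\tau_z\le2^a\tau_z$, which is \eqref{eq:PQP}. Summing
square roots over the $2^c$ values of $k$ gives
$\sum_k\E_f\norm{G_k}_1\le2^{(c+a-h)/2}\le2\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}(b)]
Let $\Pi$ attain $\IH(Z:B)$. Put $T_z=\bra z\Pi\ket z$ if $p(z)\ge2^{-h}$,
and $T_z=0$ otherwise. Symbols of the first kind have
$n_z\le2^{h+1}p(z)$, and those of the second kind have total probability
at most $\eps$. Therefore
\[
\sum_zp(z)\Tr[(I-T_z)\omega_z]\le2\eps,\qquad
\sum_zn_z\Tr[T_z\omega^B]\le2^{h+1-b}.
\]
For a label $\ell$, define $D_{z|\ell}$ by applying
Lemma~\ref{lem:decoder} to the list of those $z$ with $f(z,j)=\ell$ for
some $j$. Set $D_{z|\ell}=0$ off the list. For fixed $(z,j)$, the list of
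$f(z,j)$ always contains $z$. It contains a given $z'\ne z$ with
probability at most $n_{z'}2^{-c-r}$. Since
$\sum_zp(z)\omega_z^B=\omega^B$, the expectation in (b) is at most
\[
5\Big(2\eps+2^{-c-r}\sum_{z'}n_{z'}\Tr[T_{z'}\omega^B]\Big)
\le5\big(2\eps+2^{h+1-b-c-r}\big)\le20\eps .\qedhere
\]
\end{proof}

\section{Centralised Multi Link Measurement Compression}\label{sec:main}

\subsection{One Link for Each Outcome}

It is no harder to treat $n$ outcomes $Z=(Z_1,\dots,Z_n)$, each with its
own link, where any subset of the links may be ON. Error is defined as
before.

\begin{proposition}\label{prop:links}
Let $0<\eps<1$, and let an instrument on $A$ take the pure state
$\rho^{ABR}$ to $\omega=\sum_zp(z)\proj z\otimes\omega_z^{ABR}$. Suppose
that nonnegative integers $R_i,C_i$ satisfy, for $1\le i\le n$,
\begin{align*}
R_i&\ge\Imax(Z_i:RBZ_{<i})-\IH(Z_i:B)+3\log\eps^{-1},\\
C_i+R_i&\ge\Hmax(Z_i)-\IH(Z_i:B)+\log\eps^{-1}.
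\end{align*}
Then there is a protocol with these rates and error at most
$25n\sqrt\eps$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:hash} to each $Z_i$, with $E=RBZ_{<i}$ and $r=R_i$.
The resulting $c$ is at most $C_i$, and spare coin bits are ignored. Let
$f=(f_1,\dots,f_n)$ be the tables. Starting from $\omega$, compute the
labels $(K_i,M_i)=f_i(Z_i,J_i)$, drawing the $J_i$ independently given $Z$.
Call the resulting state $\Omega^{KMZABR}$. Its marginal on $ZABR$ is
exactly $\omega$, and its marginal on $BR$ is $\rho^{BR}$.

\medskip\noindent\textbf{The Coins.}
The values $K_{<i}$ are produced by a channel acting on $Z_{<i}$ alone. So
Lemma~\ref{lem:hash}(a) gives
\[
\E_f\norm{\Omega^{K_{\le i}BR}-\pi^{K_i}\otimes\Omega^{K_{<i}BR}}_1
\le10\eps .
\]
Put $\delta=\norm{\Omega^{KBR}-\pi^K\otimes\rho^{BR}}_1$. Replacing
$K_n,\dots,K_1$ by uniform registers one at a time shows that
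$\E_f\delta\le10n\eps$.

\medskip\noindent\textbf{Alice's Encoding.}
Write $\Omega=\sum_kw(k)\proj k\otimes\Omega_k$, with $w$ a distribution
and each $\Omega_k$ a state. Fact~\ref{fact:uhlmann} gives channels
$\mathcal E_k$ from $A$ to $MZA$ with
$F(\mathcal E_k(\rho),\Omega_k)\ge F(\rho^{BR},\Omega_k^{BR})$. We may take
their outputs $M$ and $Z$ to be classical, because dephasing these
registers fixes $\Omega_k$.

On reading the public coins $k=(k_1,\dots,k_n)$, Alice applies
$\mathcal E_k$ and sends $M_i$ on link $i$. This prepares
$\widetilde\Omega=\sum_k\pi(k)\proj k\otimes\mathcal E_k(\rho)$, and
\[
F(\widetilde\Omega,\Omega)
\ge\sum_k\sqrt{\pi(k)w(k)}\,F(\rho^{BR},\Omega_k^{BR})
=F(\pi^K\otimes\rho^{BR},\Omega^{KBR})\ge1-\delta/2 .
\]
By Fact~\ref{fact:fvdg}, $\norm{\widetilde\Omega-\Omega}_1\le2\sqrt\delta$.
At this cost we may analyse Bob's actions on $\Omega$.

\medskip\noindent\textbf{Bob's Decoding.}
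Bob goes through the links in a fixed order. If $M_i$ has arrived, he
measures $B$ with the Kraus operators that Lemma~\ref{lem:hash}(b) provides
for the label $(K_i,M_i)$, and outputs the result. One further Kraus
operator, with an arbitrary output, completes the measurement.

Condition on $Z=z$ and $J=j$. The labels are then fixed, and $ABR$ is in
the state $\omega_z$. Let $D_i$ be the Kraus operator for the correct
answer $z_i$ on link $i$, and let $D$ be the ordered product of the $D_i$
over the ON links. These operators are contractions, so the identity
$I-D'D''=(I-D')+D'(I-D'')$ gives
\[
\norm{I-D}_{\omega_z}\le\sum_{i=1}^n\norm{I-D_i}_{\omega_z}.
\]
The branch $D\omega_zD^\dagger$ carries correct outputs on all ON links. By
Cauchy--Schwarz,
\[
\norm{\omega_z-D\omega_zD^\dagger}_1
\le\norm{(I-D)\omega_z}_1+\norm{D\omega_z(I-D)^\dagger}_1
\le2\norm{I-D}_{\omega_z}.
\]
The other branches have total trace $\Tr[\omega_z-D\omega_zD^\dagger]$,
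which obeys the same bound. Hence, for every set of ON links, Bob takes
$\Omega$ to within $4\eta$ of the target, where
\[
\eta=\E_{Z,J}\sum_{i=1}^n\norm{I-D_i}_{\omega_Z}.
\]
The operator $D_i$ depends only on $(f_i,Z_i,J_i)$, and
$\norm{\cdot}_\tau^2$ is linear in $\tau$. After averaging over the other
outcomes, Lemma~\ref{lem:hash}(b) therefore gives
$\E_{f,Z,J}\norm{I-D_i}_{\omega_Z}^2\le20\eps$. So
$\E_f\eta\le n\sqrt{20\eps}$.

\medskip\noindent\textbf{Fixing the Tables.}
The error of the protocol is at most $2\sqrt\delta+4\eta$, a bound that does
not depend on which links are ON. Its mean over $f$ is at most
\[
2\sqrt{10n\eps}+4n\sqrt{20\eps}\le25n\sqrt\eps .
\]
Fix tables that do at least as well as the mean. The only shared
randomness left is $K$.
\end{proof}

Corollary~\ref{cor:ptp} is the case $n=1$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Follow the instrument $\{\Lambda_{x,y}\}$ by the classical channel that
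replaces $x$ with a sample of $(U,V)$ conditioned on $\max\{U,V\}=x$. If
$p(x)=0$, it outputs $(x,x)$. This is an instrument on $A$ which takes
$\rho$ to the control state \eqref{eq:control}. Apply
Proposition~\ref{prop:links} to it with $(Z_1,Z_2,Z_3)=(U,Y,V)$.

Let the $X$ link carry the messages and coins of both $U$ and $V$. Alice
replaces her pair $(u,v)$ by $\max\{u,v\}$, and so does Bob when the $X$
link is ON. This maps the target state for $(U,Y,V)$ to the target state
for $(X,Y)$ and does not increase trace distance. The error is therefore at
most $75\sqrt\eps$. Exchanging $X$ and $Y$ gives the other family of
regions.
\end{proof}

\section{Asymptotic IID Analysis}\label{sec:iid}

We use the standard limits for $N$ copies of a state, with $N\to\infty$
first and then $\eps\to0$. After division by $N$, the quantity $\Imax$
tends to the mutual information \cite{BCR,CBR}, and so does $\IH$
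\cite{HP,ON}. Likewise $\Hmax$ tends to the entropy, by the law of large
numbers.

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Apply Proposition~\ref{prop:links} to $(X^N,Y^N)$. In the limit, link
$Z\in\{X,Y\}$ can use any nonnegative rates with $R_Z>\alpha_Z$ and
$R_Z+C_Z>\beta_Z$, where
\[
\alpha_X=I(X:RB)-I(X:B),\quad \alpha_Y=I(Y:RBX)-I(Y:B),\quad
\beta_Z=H(Z)-I(Z:B).
\]
The order $(Y^N,X^N)$ gives a second pair $(\alpha_X,\alpha_Y)$ with the
same $\beta_X,\beta_Y$.

In both cases $0\le\alpha_Z\le\beta_Z$. So, up to closure, the allowed
pairs $(R_Z,C_Z)$ are those that dominate a point of the segment from
$(\alpha_Z,\beta_Z-\alpha_Z)$ to $(\beta_Z,0)$. This segment depends
affinely on $\alpha_Z$, so time sharing lets us use any convex combination
of the two pairs $(\alpha_X,\alpha_Y)$. By the chain rule, both pairs have
sum $I(XY:RB)+I(X:Y)-I(X:B)-I(Y:B)$. The conditions on $R_X$, $R_Y$ and
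$R_X+R_Y$ thus say that $(R_X,R_Y)$ dominates such a combination.
\end{proof}

\appendix

\section{Examples for Remark~\ref{rem:reading}}\label{app}

In both examples $X$ has a single value, the $X$ link is OFF, and there are
no public coins. Bob's output is $\widehat Y$. We fix $\eps$ and let
$d\to\infty$.

\subsection{The Order $\sqrt\eps$ Is Optimal}

Let the instrument measure $A$ in the standard basis on the state
\[
\ket\rho=\frac1{\sqrt d}\sum_{y=1}^d\ket y^A
\Big(\sqrt{1-\eps}\,\ket{y,0}^{BR}+\sqrt\eps\,\ket{0,y}^{BR}\Big).
\]
Then $\Hmax(Y)=\log d$ and $\Imax(Y:RB)\le\log d$. Testing whether $B$
equals $Y$ shows that $\IH(Y:B)\ge\log d$. So the region allows a rate
$R_Y$ independent of $d$, whatever function of $\eps$ is used for the
additive terms.

Take any protocol with this rate, and measure $R$ in the standard basis.
Given a nonzero result, that result is uniform and $B$ started in the state
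$\ket0$. So $\widehat Y$ equals the result with probability at most
$2^{R_Y}/d$. Put
\[
W=\sum_{y=1}^d\proj y^{\widehat Y}\otimes\ket{y,0}\bra{0,y}^{BR}.
\]
The final state $\tau$ then satisfies
$|\Tr[W\tau]|^2\le\Tr[W^\dagger W\tau]\le2^{R_Y}/d$. The observable
$W+W^\dagger$ has norm one, and its mean in the target state is
$2\sqrt{\eps(1-\eps)}$. Hence the error is at least
$2\sqrt{\eps(1-\eps)}-o(1)$.

\subsection{The Sum Rates Need an Additive Term}

Let $\ket\rho=6^{-1/2}\sum_{s\ne t}\ket s^A\ket t^B\ket{s,t}^R$, with
$s,t\in\{1,2,3\}$. The instrument reads $s$ and outputs $Y=(s,w)$, where
$w$ is an independent uniform element of $\{1,\dots,d\}$. Then
$\Hmax(Y)=\log(3d)$ and $\Imax(Y:RB)\le\log3$. Testing whether $s\ne t$
shows that $\IH(Y:B)\ge\log(3/2)$.

Take $d+1$ to be a large power of two and $2^{R_Y}=2d+2$. The inequality
for $R_Y$ holds with any additive term depending only on $\eps$. The sum
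rate inequality without an additive term, $R_Y>\Hmax(Y)-\IH(Y:B)$, also
holds.

Consider a protocol with error $\delta$, message $M$ and Alice's record
$Y$. Since $\rho^{AB}$ is diagonal, $\widehat Y=g(M,t)$ for a random
function $g$ independent of $(s,t,M,Y)$. Given $(s,M,Y)$, the value $t$ is
uniform on the two elements other than $s$. Also
$\Pr[\widehat Y\ne Y]\le\delta/2$. So with probability at least
$1-\delta$, both of these values of $t$ give the answer $Y$, and then the
majority of $g(M,1),g(M,2),g(M,3)$ is $Y$.

For fixed $g$ this majority takes at most $2d+2$ values, while $Y$ is
within total variation distance $\delta/2$ of uniform on $3d$ values. Thus
\[
1-\delta\le\frac{2d+2}{3d}+\frac\delta2 ,
\]
and $\delta\ge2/9-o(1)$, however small $\eps$ is.

\end{document}
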